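# DETERMINISTIC SELF-ADAPTIVE STEP SIZES WITHOUT LINE SEARCH CANNOT MATCH INERTIA FOR THE SPLIT COMMON NULL POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

*Abstract.* Many methods for the split common null point problem move along a direction built from two resolvents and differ only in the step size. We consider all deterministic rules that choose nonnegative steps from the linear operator and the data seen at the iterates. None of them attains the worst-case rate of inertial methods on problems with subdifferential operators in Hilbert space. For each rule there is such a problem on which the first $N$ residuals are at least $cN^{-5/6}$, whereas inertia gives $O(N^{-1})$. For condition number $\kappa$, at least order $\kappa^{3/5}$ iterations per digit are needed, against $\kappa^{1/2}$ with inertia. Consequently, gradient descent with such steps cannot beat the dimension-free rate $N^{-5/3}$ on smooth convex functions. For split feasibility with steps in the usual relaxation range we prove the lower bound $cN^{-0.992}$. Line searches, randomized rules and negative steps are not covered.

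*Keywords and phrases:* Split common null point problem, self-adaptive step size, inertia, lower bound, gradient descent.

*Mathematics subject classification (2020):* 47J25, 47H05, 90C25, 90C60.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $B_1,B_2$ maximal monotone operators on $H_1,H_2$. The split common null point problem of Byrne et al. [6] is to

$$\text{find } x^*\in H_1 \text{ such that } 0\in B_1x^* \text{ and } 0\in B_2Ax^*. \tag{1.1}$$

For normal cones it is the split feasibility problem of Censor and Elfving [7]. We absorb the resolvent parameter into the operators and write $J^B=(I+B)^{-1}$. At an iterate $x_n$ we put

$$a_n=(I-J^{B_1})x_n,\qquad b_n=(I-J^{B_2})Ax_n,\qquad r_n=(\|a_n\|^2+\|b_n\|^2)^{1/2}.$$

The method of [6] is

$$x_{n+1}=J^{B_1}(x_n-\gamma_nA^*b_n), \tag{1.2}$$

with a constant step in $(0,2/\|A\|^2)$. For split feasibility, López et al. [14] removed $\|A\|$ by taking $\gamma_n=\rho_n\|b_n\|^2/\|A^*b_n\|^2$ with $0<\rho_n<2$. Following Wang [18], Dilshad, Akram and Ahmad [9] treated (1.1) by

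$$u_n=a_n+A^*b_n,\qquad x_{n+1}=x_n-\gamma_nu_n. \tag{1.3}$$

Their convergence proof uses $\gamma_n=r_n^2/\|u_n\|^2$.

Self-adaptive steps are meant to save the computation of $\|A\|$ and to be faster than constant steps. It is natural to ask how fast (1.3) can become when the step is chosen in the best possible way.

There is a clear benchmark when $B_i=\partial\varphi_i$ for convex functions $\varphi_i$. Let $F_i$ be the Moreau envelope of $\varphi_i$ and $f=F_1+F_2\circ A$. Then $u_n=\nabla f(x_n)$, and $r_n^2\le2(f(x_n)-\min f)$ if (1.1) is solvable. Nesterov's inertial method [16] therefore gives $r_N=O(N^{-1})$, and with backtracking [5] it does not need $\|A\|$. If $f$ has condition number $\kappa$, inertia needs $O(\kappa^{1/2})$ iterations per digit. These orders are optimal for first-order methods [15, 16].

Step sizes alone go a long way towards this benchmark. Young [19] reached it for quadratic $f$. Altschuler and Parrilo [2] reached it asymptotically for separable strongly convex $f$, using random steps. For general convex $f$, long steps help [11], and the silver schedule gives $f(x_N)-\min f=O(N^{-1.271})$ [1]. Recent preprints beat the silver rate by adaptivity [20] or randomization [21], and obtain acceleration without the smoothness constant [22].

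On the negative side, constant multiples of the Polyak step do not accelerate in the worst case [12]. Lower bounds for gradient descent beyond the classical one have also appeared [23, 24]. To our knowledge they concern schedules fixed in advance, and no bound of larger order than $N^{-2}$ was known for general adaptive steps.

We prove such a bound. Theorem 2.1 shows that every deterministic rule in the sense of Definition 1.1 loses a power of $N$, and a power of $\kappa$, against inertia. Corollary 2.1 gives the lower bound $cN^{-5/3}$ for gradient descent. Theorem 2.2 gives a smaller power loss for split feasibility, with steps in the range of [14]. All our examples have $B_1=0$, so they apply to (1.2) as well.

The idea is that a gradient can imitate a monotone operator that is not a gradient. Along any trajectory of (1.3), we make a convex function produce exactly the norms that a linear operator with nonreal spectrum would produce. This is possible because the plane of rotation can be turned continually into new dimensions. Spiralling gradient curves of convex functions are known from [8]. The other ingredients are classical: the resisting oracle [15], smooth convex interpolation [3, 17], and potential theory for polynomial iterations [10].

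We use standard facts on resolvents, conjugates and Moreau envelopes from [4]. A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

DEFINITION 1.1. A *rule* is a sequence of maps, the $n$-th of which determines $\gamma_n\ge0$ from $A$ and

$$x_k,\quad a_k,\quad b_k,\quad \varphi_1(x_k-a_k),\quad \varphi_2(Ax_k-b_k)\qquad(0\le k\le n).$$

No continuity or memory restriction is imposed, and the maps may depend on the horizon and on the constants of the problem class. In our examples $0$ is always a solution, so the rule may also be told a solution. It may not evaluate the resolvents at other points.

LEMMA 1.1. [3, 17] *Let $(y_i,b_i,F_i)$ be a family in $H\times H\times\mathbb R$, where $H$ is a Hilbert space, such that*

$$F_i-F_j-\langle b_j,y_i-y_j\rangle\ge\frac1{2L}\|b_i-b_j\|^2\quad\text{for all }i,j.$$

*Then some convex $L$-smooth function $F$ satisfies $F(y_i)=F_i$ and $\nabla F(y_i)=b_i$ for all $i$.*

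*Proof.* Let $\varphi(z)=\sup_j\{F_j+\langle b_j,z-y_j\rangle+\|b_j\|^2/(2L)\}$. By hypothesis, the supremum at $z=y_i-b_i/L$ is attained for $j=i$. Hence $b_i\in\partial\varphi(y_i-b_i/L)$, and $F(y)=\min_z\{\varphi(z)+\frac L2\|y-z\|^2\}$ has the required properties. $\square$

## 2. Main results

Fix $\theta\in(0,\pi/6]$ and put $\tau=\tan\theta$ and $\varepsilon=\tau^2\le1/3$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\theta$ and may change from line to line. We begin with four lemmas.

LEMMA 2.1. *For $0\le\beta\le1$ and $0\le t\le3/2$ let*

$$K(t)=\frac{1-\varepsilon t/3}{1+3t},\qquad \beta'=K(t)\frac{\beta+t}{1-\varepsilon\beta t},$$

$$l=\log\frac{1+t}{\sqrt{1+\varepsilon t^2}},\qquad X=\frac1\varepsilon\log\frac{1-\varepsilon\beta t}{\sqrt{1+\varepsilon t^2}}.$$

*Then:*

*(i) $t/(1+3t)\le l\le t$ and $X\le-\beta l$;*

*(ii) $\beta'-\frac13=\Lambda(\beta-\frac13)$, where $\Lambda>0$ and $t/5\le1-\Lambda\le3l$;*

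*(iii) if $\beta\le\frac13$, then $X+l/3\le(\beta'-\beta)/2$.*

*Proof.* (i) Clearly $l\le t$ and $X\le-\beta t$. Also $l\ge\frac{2t}{2+t}-\frac{t^2}6\ge\frac t{1+3t}$, because $(2+t)(1+3t)\le30$.

(ii) A computation gives

$$\Lambda=\frac{1+\varepsilon t^2}{(1+3t)(1-\varepsilon\beta t)}\ge\frac1{1+3t},$$

so $1-\Lambda\le3l$. Since $\Lambda$ increases with $\varepsilon$ and $\beta$, we also have $1-\Lambda\ge\frac{4t(2-t)}{(1+3t)(3-t)}\ge t/5$.

(iii) Since $\log(1+\varepsilon t^2)\ge2\varepsilon t^2/3$,

$$X+l/3\le(\tfrac13-\beta)t-t^2/3\le(\tfrac13-\beta)\,t(1-t).$$

On the other hand $\beta'-\beta=(\frac13-\beta)(1-\Lambda)$. Taking $\varepsilon=\beta=\frac13$ in $\Lambda$ gives

$$1-\Lambda\ge\frac{t(26-6t)}{9+26t}\ge2t(1-t),$$

where the last inequality follows from $52t^2-40t+8>0$. $\square$

For $h\ge0$ define $\Theta(h)>0$ and the *angle* $\chi\in[0,\pi-\theta)$ of the step $h$ by

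$$1-h(1+\mathrm i\tau)=\Theta(h)\exp(-\mathrm i\chi).$$

Then $\Theta(h)=\sin\theta/\sin(\theta+\chi)$. If $\chi<\pi/2$ and $t=\tau^{-1}\tan\chi$, then $-\log\Theta(h)=l$. We call a step *short* if $\chi\le\chi_0:=\arctan(3\tau/2)$, and *long* otherwise.

Let $\eta>0$ be small. Put $\Omega(\chi)=\arccos K(\tau^{-1}\tan\chi)$ on $[\eta,\chi_0+\eta]$, and extend $\Omega$ linearly to $[0,\eta]$ with $\Omega(0)=0$. Thus $\Omega$ is Lipschitz and $\Omega(\eta)=O(\sqrt\eta)$.

CONSTRUCTION 2.1. The state consists of a radius $R_n>0$, an orthonormal triple $(e_n,v_n,w_n)$ in $\ell^2$, and a timer $s_n\in[0,\eta)$. We start with $R_0=1$, $s_0=0$ and the first three basis vectors. Two further basis vectors, called *new*, are reserved for each step. Put

$$z_n=R_ne_n,\qquad g_n=R_n(e_n+\tau v_n),\qquad \phi_n=\tfrac{1+\varepsilon}2R_n^2 .$$

Given $h_n\ge0$ with angle $\chi$, set $R_{n+1}=\Theta(h_n)R_n$ and

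$$e_{n+1}=\cos\chi\,e_n-\sin\chi\,v_n,\qquad v'=\sin\chi\,e_n+\cos\chi\,v_n .$$

- If the step is long, let $v_{n+1},w_{n+1}$ be new and set $s_{n+1}=0$.
- If the step is short, *turn* by $\omega=\Omega(s_n+\chi)-\Omega(s_n)$, that is, set $v_{n+1}=\cos\omega\,v'+\sin\omega\,w_n$. If $s_n+\chi<\eta$, set $w_{n+1}=-\sin\omega\,v'+\cos\omega\,w_n$ and $s_{n+1}=s_n+\chi$. Otherwise let $w_{n+1}$ be new and reset $s_{n+1}=0$.

The state at time $n$ depends only on $h_0,\dots,h_{n-1}$, and

$$z_{n+1}=z_n-h_ng_n,\qquad \|z_n\|=\prod_{k<n}\Theta(h_k). \tag{2.1}$$

We shall show that the $g_n$ are gradients of a smooth convex function. To control their inner products with the $z_n$, we follow a fixed vector $y$ in the moving frame. Put

$$\xi_n=\langle y,e_n\rangle,\qquad \beta_n=\frac{\langle y,v_n\rangle}{\tau\xi_n}.$$

Until $\eta$ is fixed in Lemma 2.3, $o(1)$ denotes a quantity that tends to $0$ with $\eta$, uniformly in the steps and the indices.

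LEMMA 2.2. *Let the steps $k,\dots,n-1$ be short, with total angle $S$, and let $\ell=\log(R_k/R_n)$. Suppose that $\xi_k=1$ and that $y$ is orthogonal to $w_k$ and to all new vectors introduced from step $k$ on. For small $\eta$ we have $\xi_n>0$, and the following hold.*

*(i) If $\beta_k=1$, then $\frac13-o(1)\le\beta_n\le1+o(1)$ and*

$$\varepsilon^{-1}\log\xi_n\le-\int_0^\ell\max\{1-2s,\tfrac13\}\,ds+o(1)\ell .$$

*(ii) If $\beta_k=0$, then $-o(1)\le\beta_n\le\min\{\ell,\frac13\}+o(1)$ and*

$$\varepsilon^{-1}\log\xi_n\le\tfrac16-\tfrac\ell3+o(1)(1+\ell).$$

*(iii) There is $S_0>0$, independent of $\eta$, such that $\beta_k=1$ and $S\le S_0$ imply*

$$\varepsilon^{-1}\log\xi_n\le-\ell+(1+\varepsilon/2)\ell^2 .$$

*Proof.* Divide the steps into groups by cutting after each reset of the timer. Consider a group with total angle $\chi$ and total turn $\omega$, and put $t=\tau^{-1}\tan\chi\le3/2+O(\eta)$.

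At the start of the group, the third coordinate of $y$ in the frame is zero. The three coordinates then undergo rotations alternately in the first two and the last two variables. Rotations through angles $a,a'$ commute up to $O(aa')$, and all turns but the last add up to $O(\sqrt\eta)$. We may therefore postpone all turns to the end of the group, with error $O(\sqrt\eta\,t)$. Likewise, all angles but the last add up to less than $\eta$, so the logarithm of the radius decreases by $l+O(\eta t)$.

Thus, while $\beta$ stays in a fixed small neighbourhood of $[0,1]$, a group acts by

$$\varepsilon^{-1}\log\xi\mapsto\varepsilon^{-1}\log\xi+X,\qquad \ell\mapsto\ell+l,\qquad \beta\mapsto\cos\omega\,\frac{\beta+t}{1-\varepsilon\beta t}, \tag{2.2}$$

each with error $O(\sqrt\eta\,t)$. Here $\cos\omega=K(t)$, except in the first and last groups, where $\cos\omega=K(t)+O(\sqrt\eta)$.

In that neighbourhood $0<\Lambda\le1-t/6$. Hence $\sum_it_i\prod_{j>i}\Lambda_j\le6$, where the indices run over groups. Induction now shows that $\beta$ stays in the neighbourhood and that

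$$\beta_n-\tfrac13=(\beta_k-\tfrac13)\prod_i\Lambda_i+O(\sqrt\eta). \tag{2.3}$$

The estimates of Lemma 2.1 compare smooth functions that agree at $t=0$. They therefore remain true up to $O(\sqrt\eta\,t)$ when $(\beta,t)$ leaves its stated range by $O(\sqrt\eta)$. In particular $\prod_i\Lambda_i\ge1-(3+o(1))\ell$. With (2.3), this gives the stated bounds on $\beta_n$, and in case (i) also

$$\beta_n\ge\max\{1-2\ell,\tfrac13\}-o(1).$$

This bound holds at every intermediate time. A single step changes $\varepsilon^{-1}\log\xi$ by exactly $X\le-\beta l$, and $\max\{1-2s,\frac13\}$ is nonincreasing in $s$. Summing over single steps proves (i). Summing Lemma 2.1(iii) over groups proves (ii).

For (iii), note that near $0$ the function $\arccos K(\tau^{-1}\tan\chi)$ is $\sqrt\chi$ times a smooth positive function, so it is concave there. On a fixed small interval, $\Omega$ is therefore concave and lies below it. Hence $\cos\omega\ge K(t)\ge1-(3+\varepsilon/3)t$ for every group.

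By (2.2) and $\beta\le1+O(\sqrt\eta)$, a group lowers $\beta$ by at most $(2+\varepsilon/3+O(S_0+\sqrt\eta))t$. It raises $\ell$ by at least $(1-O(S_0+\sqrt\eta))t$. For small $S_0$ and $\eta$ we get $\beta\ge1-(2+\varepsilon)\ell$ at every intermediate time. Summing as in (i) proves (iii). $\square$

LEMMA 2.3. *Let $p=(1+3\varepsilon)/2$. There are $\eta,c>0$, depending only on $\theta$, such that for all sequences $h_n\ge0$ and all $i,j$,*

$$\langle g_j,z_i-z_j\rangle\le\tfrac1p\big(\phi_i^p\phi_j^{1-p}-\phi_j\big), \tag{2.4}$$

$$\phi_i-\phi_j-\langle g_j,z_i-z_j\rangle\ge c\big(\|z_i-z_j\|^2+\|g_i-g_j\|^2\big). \tag{2.5}$$

*Proof.* Define

$$G(\ell)=\frac1\varepsilon\log\frac{2\varepsilon\exp(\ell)+(1+\varepsilon)\exp(-3\varepsilon\ell)}{1+3\varepsilon}.$$

Then $G(0)=0$, $G'(0)=-1$ and $G''=\varepsilon^{-1}(1+3\varepsilon)^2Z/(1+Z)^2>0$. Here $Z=Z_0\exp((1+3\varepsilon)\ell)$ and $Z_0=2\varepsilon/(1+\varepsilon)\le\frac12$. On $[0,\frac23]$ we have $Z_0\le Z\le4Z_0\le1/Z_0$, so

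$$G''\ge G''(0)=2+2\varepsilon\quad\text{on }[0,\tfrac23]. \tag{2.6}$$

For $|\mu|\le\frac13$, the minimum of $G(\ell)+\mu\ell$ is thus attained in $[0,\frac23]$, where $G(\ell)\ge-\ell+\ell^2$. Consequently

$$G(\ell)\ge-\mu\ell-\tfrac14(1-\mu)^2\qquad(\ell\in\mathbb R,\ |\mu|\le\tfrac13). \tag{2.7}$$

Let $k=\min\{i,j\}$ and $n=\max\{i,j\}$. Let $S$ be the total angle of the steps $k,\dots,n-1$, and put $\ell=\log(R_k/R_n)$ and $P=\langle g_j,z_i\rangle/(R_iR_j)$. We claim that

$$P\le\big(1-c\min\{1,S\}^2\big)\exp\big(\varepsilon G(\log(R_j/R_i))\big). \tag{2.8}$$

We may assume $P>0$. There are two situations.

- *Forward* ($j=k$). Take $y=e_k+\tau v_k$. Then $\beta_k=1$ and $P=\xi_n$. We compare $\varepsilon^{-1}\log P$ with $G(\ell)$.
- *Backward* ($i=k$). Take $y=e_k$. Then $\beta_k=0$ and $P=\langle y,e_n+\tau v_n\rangle$, which equals $\xi_n(1+\varepsilon\beta_n)$ if $\xi_n\ne0$. We compare $\varepsilon^{-1}\log P$ with $G(-\ell)$.

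We choose first $S_0<\chi_0$ and then $\eta$ sufficiently small.

*Case 1: $S\le S_0$.* All steps are short and $\ell$ is comparable to $S$. Moreover

$$G(\pm\ell)=\mp\ell+(1+\varepsilon)\ell^2+O(\ell^3).$$

Lemma 2.2(iii) gives (2.8) in the forward situation.

In the backward situation $|\langle e_k,v_n\rangle|\le\|e_k-e_n\|\le S$, so $P\le1+\tau S$. For one step, $l=\chi/\tau-(1+\varepsilon)\chi^2/(2\varepsilon)+O(\chi^3)$. Summing this expansion gives

$$\varepsilon^{-1}\log P\le S/\tau\le\ell+\tfrac{1+\varepsilon}2\ell^2+O(\ell^3),$$

and (2.8) follows.

*Case 2: all steps are short and $S>S_0$.* By Lemma 2.1(i), $\ell\ge cS_0$. By (2.6),

$$G'(s)+\max\{1-2s,\tfrac13\}\ge2\varepsilon\min\{s,\tfrac13\}\qquad(s\ge0).$$

In the forward situation, Lemma 2.2(i) therefore yields $\varepsilon^{-1}\log P\le G(\ell)-(c-o(1))\ell$. In the backward situation $\xi_n\le1$, so Lemma 2.2(ii) yields $\varepsilon^{-1}\log P\le\ell+o(1)$. Strict convexity gives $G(-\ell)\ge\ell+c$. Both estimates imply (2.8).

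Now call a long step a *flip* if $\chi>\pi-\theta-\chi_0$. For a flip write $\chi=\pi-\theta-\psi$ with $0<\psi<\chi_0$, and put $\zeta=\sin\psi/\sin\theta$. The flip adds $\log\zeta$ to $\ell$, resets $\beta$ to $0$, and multiplies $\xi$ by $-M$, where

$$M=\cos(\theta+\psi)+\tau\beta\sin(\theta+\psi)=(1-\beta)\cos(\theta+\psi)+\beta Y,\qquad Y=\frac{\cos\psi}{\cos\theta}.$$

Since $\theta+\chi_0<\pi/2$, the factor $M$ increases with $\beta$ and is at least $c$ for $\beta\ge-o(1)$. So, as long as all long steps are flips, Lemma 2.2 applies to each run of short steps after rescaling $y$. In particular $-o(1)\le\beta\le1+o(1)$ during that time.

*Case 3: some long step is not a flip.* Let $\chi$ be the angle of the first such step. Just after it,

$$|\xi|\le\|y\|\,|\cos(\chi+\arctan\tau\beta)|\le\|y\|(\cos\chi_0+o(1)),$$

and the other two coordinates of $y$ vanish. The length of the coordinate vector never increases. In both situations it follows that $P\le\sqrt{1+\varepsilon}\,(\cos\chi_0+o(1))$. Hence

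$$\varepsilon^{-1}\log P\le-\frac1{2\varepsilon}\log\frac{1+9\varepsilon/4}{1+\varepsilon}+o(1)\le-\frac5{14}+o(1).$$

Since $G\ge-\frac14$ by (2.7), this proves (2.8).

*Case 4: long steps occur, and all are flips.* Each flip changes the sign of $\xi$, so $P>0$ forces at least two flips. We have $Y^2=1+\varepsilon(1-\zeta^2)$ and $\cos(\theta+\psi)=(Y-\varepsilon\zeta)/(1+\varepsilon)$. Therefore

$$Y\le1+\tfrac\varepsilon2(1-\zeta^2),\qquad \cos(\theta+\psi)\le1-\tfrac{3\varepsilon}8(1+\zeta)^2 .$$

It follows that $\varepsilon^{-1}\log M+\frac13\log\zeta$ is at most

$$\tfrac12(1-\zeta^2)+\tfrac13\log\zeta<0.151\qquad\text{if }\beta\le1,$$

$$-\tfrac14(1+\zeta)^2+\tfrac16(1-\zeta^2)+\tfrac13\log\zeta<-0.655\qquad\text{if }\beta\le\tfrac13 .$$

These concave functions attain their maxima at $\zeta=1/\sqrt3$ and $\zeta=2/5$, respectively. The maximum values depend continuously on the coefficient of $\log\zeta$.

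Choose $\mu=\frac13-o(1)\le\frac13$ so as to absorb the terms $o(1)\ell$ in Lemma 2.2. We follow $V=\varepsilon^{-1}\log|\xi|+\mu\ell$, which starts at $0$. Up to $o(1)$, its increments are bounded as follows.

| Portion of the trajectory | Upper bound |
|---|---|
| Run starting from $\beta=1$, followed by a flip | $0.151$ |
| Run starting from $\beta=0$, followed by a flip | $\frac16-0.655<-0.488$ |
| Final run, starting from $\beta=0$ | $\frac16$ |

Runs may be empty. Additional flips only lower the total, since the second bound is negative.

In the forward situation $0.151-0.488+\frac16<-0.17$, so

$$\varepsilon^{-1}\log P\le-\mu\ell-0.17+o(1),\qquad\text{while}\qquad G(\ell)\ge-\mu\ell-\tfrac19-o(1).$$

In the backward situation the factor $1+\varepsilon\beta_n$ contributes at most $\frac13+o(1)$. Since $-0.976+\frac16+\frac13<-0.47$,

$$\varepsilon^{-1}\log P\le-\mu\ell-0.47+o(1),\qquad\text{while}\qquad G(-\ell)\ge-\mu\ell-\tfrac49-o(1).$$

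The lower bounds on $G$ come from (2.7). This proves (2.8) in all cases, and we now fix $\eta$.

By the definition of $G$ and Young's inequality,

$$R_iR_j\exp\big(\varepsilon G(\log(R_j/R_i))\big)=R_j^2+\tfrac1p(\phi_i^p\phi_j^{1-p}-\phi_j)\le R_j^2+\phi_i-\phi_j .$$

Since $\langle g_j,z_j\rangle=R_j^2$, (2.8) gives (2.4). The last expression in the display equals $\frac{1+\varepsilon}2R_i^2+\frac{1-\varepsilon}2R_j^2$. So (2.8) also bounds the left side of (2.5) below by $c\min\{1,S\}^2\max\{R_i,R_j\}^2$.

Finally,

$$\|z_i-z_j\|+\|g_i-g_j\|\le C\min\{1,S\}\max\{R_i,R_j\}.$$

This is trivial if $S>\chi_0$. Otherwise all steps are short, and it follows because $\Omega$ is Lipschitz. This proves (2.5). $\square$

LEMMA 2.4. *Let $\alpha=\pi/(2(\pi-\theta))$. For each $\kappa\ge1$ there is a probability measure $\nu_\kappa$ on $[1/\kappa,1]$ such that, for all $n$ and all $h_0,\dots,h_{n-1}\ge0$,*

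$$\Big(\int\prod_{k<n}\Theta(\sigma h_k)^2\,d\nu_\kappa(\sigma)\Big)^{1/2}\ge\exp(-Cn\kappa^{-\alpha}).$$

*Proof.* For $|\arg z|<\pi$, integration by parts and Euler's beta integral give

$$\int_0^\infty\log(1+zs)\,s^{-1-\alpha}ds=\frac{\pi z^\alpha}{\alpha\sin\pi\alpha}.$$

For $z=-(1+\mathrm i\tau)$ the right side is purely imaginary. Hence $\int_0^\infty\log\Theta(s)\,s^{-1-\alpha}ds=0$. The integrand changes sign once, from negative to positive, so its integral over every interval $[s_0,\infty)$ is nonnegative.

Let $T\ge1/\kappa$ be a random variable with $\mathbb P(T>s)=(\kappa s)^{-\alpha}$ for $s\ge1/\kappa$. We have just shown that $\mathbb E\log\Theta(Th)\ge0$ for all $h\ge0$. Let $\nu_\kappa$ be the law of $\min\{T,1\}$.

Since $\Theta(h)$ is comparable to $1+h$, we have $\Theta(Th)\le CT\,\Theta(h)$ for $T\ge1$. Therefore

$$\int\log\Theta(\sigma h)\,d\nu_\kappa(\sigma)\ge-\mathbb E[\log(CT);\,T>1]\ge-C\kappa^{-\alpha}.$$

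Sum over the steps and apply Jensen's inequality. $\square$

ALGORITHM 2.1. *Choose a rule and $x_0\in H_1$.*

Step 1. Compute $a_n$, $b_n$ and $u_n=a_n+A^*b_n$. If $u_n=0$, stop.

Step 2. Obtain $\gamma_n\ge0$ from the rule, set $x_{n+1}=x_n-\gamma_nu_n$, and return to Step 1.

THEOREM 2.1. *Let $H_1=H_2$ be an infinite-dimensional separable Hilbert space and let $B_1=0$. There are absolute constants $c,C,m>0$ with the following property. For each $\kappa\ge1$ there are an operator $A$ with $\kappa^{-1}I\le A^*A\le I$ and a unit vector $x_0$ such that, for every rule, there is a $3$-Lipschitz, $m$-strongly monotone gradient $B_2=\nabla\varphi_2$ for which $x^*=0$ is the unique solution of (1.1) and Algorithm 2.1 satisfies*

$$\|x_n-x^*\|\ge\exp(-Cn\kappa^{-3/5})\quad\text{for all }n\ge0. \tag{2.9}$$

*In particular, for $N\ge1$ and $\kappa=N^{5/3}$,*

$$\min_{n\le N}r_n\ge cN^{-5/6},\qquad \min_{n\le N}\|u_n\|\ge cN^{-5/3}. \tag{2.10}$$

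*There are also a single injective $A$ with $\|A\|\le1$ and a unit vector $x_0$ such that, for every rule, some $B_2$ of the same kind gives*

$$r_n\ge\frac{c\,n^{-5/6}}{\log(n+1)}\quad\text{for all }n\ge1. \tag{2.11}$$

*Proof.* Take $\theta=\pi/6$, so that $\varepsilon=1/3$ and $\alpha=3/5$. Let $c_1\le1/7$ be a constant for which (2.5) holds. Then (2.5) remains true after adjoining the triple $(z,g,\phi)=(0,0,0)$. Put $c_0=c_1/2$ and $m=c_1^2/4$.

Let $\nu$ be a Borel probability measure on $(0,1]$. Identify $H_1=H_2$ with $L^2(\nu;\ell^2)$, and define $(Ax)(\sigma)=\sqrt\sigma\,x(\sigma)$. We run one copy of Construction 2.1 for each $\sigma$, starting from $x_0(\sigma)=z_0$. At time $n$ we define

$$a_n=0,\qquad b_n(\sigma)=c_0\sqrt\sigma\,g_n(\sigma),\qquad F_n=c_0\int\sigma\phi_n(\sigma)\,d\nu .$$

We give the rule these vectors and the function values $0$ and $F_n-\frac12\|b_n\|^2$. When it returns $\gamma_n$, we advance copy $\sigma$ with $h_n=c_0\sigma\gamma_n$. All the resulting functions of $\sigma$ are bounded and Borel. By (2.1), $x_n(\sigma)=z_n(\sigma)$ for every $n$.

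We must show that one operator $B_2$ produces all these data. Put $y_n=Ax_n$ and adjoin $(y,b,F)=(0,0,0)$. Integrating (2.5) against $c_0\sigma\,d\nu$ gives

$$F_i-F_j-\langle b_j,y_i-y_j\rangle\ge2\|b_i-b_j\|^2+2m\|y_i-y_j\|^2 .$$

Hence the triples $(y_i,\ b_i-my_i,\ F_i-\frac m2\|y_i\|^2)$ satisfy the hypothesis of Lemma 1.1 with $L=\frac12$. Adding $\frac m2\|\cdot\|^2$ to their interpolant gives an $m$-strongly convex, $\frac34$-smooth function $F$ with

$$F(y_n)=F_n,\qquad\nabla F(y_n)=b_n,\qquad F(0)=0,\qquad\nabla F(0)=0 .$$

Put $\varphi_2=(F^*-\frac12\|\cdot\|^2)^*$. This function is $3$-smooth and $m$-strongly convex, and its Moreau envelope is $F$. Thus $B_2=\nabla\varphi_2$ satisfies $I-J^{B_2}=\nabla F$, $B_20=0$ and $\varphi_2(y_n-b_n)=F_n-\frac12\|b_n\|^2$. Since the rule is deterministic, its run on this fixed problem is the run just constructed.

For $\nu=\nu_\kappa$, (2.1) and Lemma 2.4 give (2.9). Moreover

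$$r_n\ge c_0\kappa^{-1/2}\|x_n\|,\qquad \|u_n\|\ge c_0\kappa^{-1}\|x_n\|,\qquad F_n\ge\tfrac23c_0\kappa^{-1}\|x_n\|^2, \tag{2.12}$$

which proves (2.10).

For (2.11), take $\nu=\sum_{k\ge1}\nu_{\kappa_k}/(k(k+1))$ with $\kappa_k=2^{5k/3}$. Given $n$, let $k\ge1$ be the least integer with $2^k\ge n$. Lemma 2.4 gives

$$r_n^2\ge c_0^2\int\sigma R_n(\sigma)^2\,d\nu\ge c\,k^{-2}\kappa_k^{-1},$$

and (2.11) follows. $\square$

COROLLARY 2.1. *Let $N\ge1$. Consider gradient descent $x_{n+1}=x_n-\gamma_n\nabla f(x_n)$ in $\mathbb R^{N+2}$, where $\gamma_n\ge0$ is any deterministic function of $(x_k,f(x_k),\nabla f(x_k))_{k\le n}$. There are a convex $1$-smooth $f$ with minimizer $x^*$ and a point $x_0$ with $\|x_0-x^*\|=1$ such that*

$$\min_{n\le N}f(x_n)-f(x^*)\ge cN^{-5/3}.$$

*For each $\kappa\ge1/m$ there is also a $1$-smooth, $\kappa^{-1}$-strongly convex example with $\|x_0-x^*\|=1$ and $\|x_n-x^*\|\ge\exp(-Cn\kappa^{-3/5})$ for $n\le N$. The constants are absolute.*

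*Proof.* In the preceding proof, $f=F\circ A$ is $1$-smooth and $(m/\kappa)$-strongly convex, with $f(x_n)=F_n$ and $\nabla f(x_n)=u_n$.

As the run proceeds, use Gram–Schmidt to extend a linear isometry from $\operatorname{span}\{x_0,u_0,\dots,u_n\}$ into $\mathbb R^{N+2}$. The given method, applied to the images, defines a rule up to time $N$. Continue it arbitrarily.

Restrict $f$ to a subspace of dimension $N+2$ containing $x_0,u_0,\dots,u_N$, and transport it by an extension of the isometry. This preserves the data and the minimizer. The first assertion follows from (2.9) and (2.12) with $\kappa=N^{5/3}$. The second follows from (2.9) with $m\kappa$ in place of $\kappa$. $\square$

The operator $B_2$ in Theorem 2.1 is not a normal cone. We now treat the split feasibility problem $Ax\in Q$, for which $B_1=0$ and $J^{B_2}=P_Q$.

ALGORITHM 2.2. *Run Algorithm 2.1 with a rule whose steps have the form*

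$$\gamma_n=\rho_n\frac{\|b_n\|^2}{\|A^*b_n\|^2},\qquad 0\le\rho_n\le2 .$$

The parameter $\rho_n$ may depend on the whole history.

THEOREM 2.2. *Let $H_1$ be an infinite-dimensional separable Hilbert space, $H_2=H_1\times\mathbb R$ and $Ax=(x,0)$. There is an absolute constant $c>0$ such that, for every $N\ge1$ and every rule in Algorithm 2.2, there are a unit vector $x_0$ and a polyhedron $Q\ni0$ with*

$$\min_{n\le N}\operatorname{dist}(Ax_n,Q)\ge cN^{-0.992}.$$

*Proof.* Take $\theta=\pi/60$. Then $\alpha=30/59$ and $\varepsilon<0.00275$, so $p/\alpha<0.9915$. Put $q=0.992\,\alpha$. We have $\frac12<p<q<0.51$.

Let $\kappa=N^{1/\alpha}$, identify $H_1$ with $L^2(\nu_\kappa;\ell^2)$, and run copies of Construction 2.1 as before. For a small constant $\delta\in(0,\frac12]$ define

$$\bar g_n(\sigma)=\sigma g_n(\sigma),\qquad f_n=\int\sigma\phi_n\,d\nu_\kappa,\qquad d_n=\delta f_n^q,\qquad \hat g_n=\frac{qd_n}{f_n}\,\bar g_n .$$

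Then $\|\bar g_n\|^2\le2f_n$. If $\|x_n\|\le1$, then $f_n\le1$ and $\|\hat g_n\|\le\delta$. We give the rule $a_n=0$, zero function values, and

$$b_n=d_n\mathbf n_n,\qquad\text{where }\ \mathbf n_n=\big(\hat g_n,\sqrt{1-\|\hat g_n\|^2}\big).$$

Thus $u_n=d_n\hat g_n$, and we advance copy $\sigma$ with $h_n=\sigma\gamma_nqd_n^2/f_n$. Again $x_n(\sigma)=z_n(\sigma)$. Also

$$\langle\hat g_n,x_n\rangle=\frac{2q}{1+\varepsilon}\,d_n\ge d_n . \tag{2.13}$$

Hence $\langle u_n,x_n\rangle\ge\|b_n\|^2$, and $\rho_n\le2$ gives $\|x_{n+1}\|\le\|x_n\|\le1$. So the run is well defined.

We claim that, for small $\delta$,

$$D:=d_i-d_j-\langle\hat g_j,x_i-x_j\rangle\ge d_i\|\hat g_i-\hat g_j\|^2 . \tag{2.14}$$

Put $\varrho=f_i/f_j$, $E_a=(\varrho^a-1)/a$ and $W=\langle\bar g_j,x_i-x_j\rangle/f_j$, so that $D=qd_j(E_q-W)$. Integrate (2.4) and (2.5) against $\sigma\,d\nu_\kappa$, using Hölder's inequality for the first. This gives

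$$W\le E_p,\qquad W\le E_1-c\|\bar g_i-\bar g_j\|^2/f_j . \tag{2.15}$$

The constants in the rest of this argument do not depend on $\delta$.

If $\varrho\notin[\frac12,2]$, then $E_q-E_p\ge c\varrho^q$, so $D\ge cd_i$. Since $\|\hat g_i-\hat g_j\|\le2\delta$, (2.14) follows.

If $\varrho\in[\frac12,2]$, then $E_q-E_p\ge c(\varrho-1)^2$ and $E_1-E_q\le C(\varrho-1)^2$. Take a convex combination of the two bounds in (2.15), with a small weight on the second. We obtain

$$D\ge cd_i\big((\varrho-1)^2+\|\bar g_i-\bar g_j\|^2/f_j\big).$$

On the other hand, $f_j\le1$, $q>\frac12$ and $\|\bar g_j\|^2\le2f_j$ imply

$$\|\hat g_i-\hat g_j\|^2\le C\delta^2\big((\varrho-1)^2+\|\bar g_i-\bar g_j\|^2/f_j\big).$$

This proves (2.14), and we fix $\delta$.

Put $\pi_j=Ax_j-b_j$ and

$$Q=\{y:\langle\mathbf n_j,y-\pi_j\rangle\le0,\ 0\le j\le N\}.$$

By (2.13), $0\in Q$. Since $\delta\le\frac12$, we have $\|\mathbf n_i-\mathbf n_j\|^2\le2\|\hat g_i-\hat g_j\|^2$. Hence (2.14) gives

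$$\langle\mathbf n_j,\pi_i-\pi_j\rangle=-D+\tfrac12d_i\|\mathbf n_i-\mathbf n_j\|^2\le0 .$$

So for $n\le N$ the point $\pi_n$ lies in $Q$ and $b_n$ is an outward normal there. Thus $P_QAx_n=\pi_n$, and the data given to the rule are those of the fixed polyhedron $Q$.

Finally, Lemma 2.4 gives $f_n\ge\|x_n\|^2/(2\kappa)\ge c/\kappa$ for $n\le N$. Therefore

$$\operatorname{dist}(Ax_n,Q)=d_n\ge c\kappa^{-q}=cN^{-0.992}.\qquad\square$$

EXAMPLE 2.1. Let $\theta=\pi/6$ and $h_n=3/4$ for all $n$ in Construction 2.1. Every step is long, with $\chi=\pi/3$ and $\Theta=1/2$. Hence $\|z_n\|=2^{-n}$ and $\phi_n=\frac23\,4^{-n}$. Also $\langle g_j,z_i\rangle=4^{-j}$ for $i\le j$, and $\langle g_j,z_i\rangle=0$ for $i>j$. The left side of (2.5) is therefore

$$\tfrac23(4^{-i}-4^{-j})\quad(i\le j),\qquad \tfrac23\,4^{-i}+\tfrac13\,4^{-j}\quad(i>j).$$

The example illustrates two features of the construction.

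- (i) The identity $\langle g_n,z_n\rangle=\|z_n\|^2$ is the same as for the quadratic $\frac12\|z\|^2$, which the step $h=1$ minimizes at once.
- (ii) Here $\min\Theta=1/2$, so no step does more than halve the error. Lemma 2.4 adds up this loss over all scales, and the exponent $1/2$ becomes $3/5$.

## 3. Conclusions

The schemes (1.2) and (1.3) cannot reach the worst-case rate of inertial methods through a deterministic choice of nonnegative steps based on $A$ and the data at the iterates. For subdifferential operators, the residual exponent is at most $5/6$ rather than $1$, and the exponent of the condition number is at least $3/5$ rather than $1/2$. A power loss persists for split feasibility with relaxation parameters in $[0,2]$. Knowing the operator norm does not remove these losses.

We do not claim that the exponents are sharp. For adaptive gradient descent, the best dimension-free exponent of the objective gap lies between $\log_2(1+\sqrt2)$ [1] and $5/3$; see also [20]. Our argument does not apply to line searches, randomized rules, negative steps or iterations with an anchor term.

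## REFERENCES

[1] J. M. ALTSCHULER AND P. A. PARRILO, Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization, Math. Program. 213, 1105–1118, 2025.

[2] J. M. ALTSCHULER AND P. A. PARRILO, Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790.

[3] D. AZAGRA AND C. MUDARRA, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, J. Math. Anal. Appl. 446, 1167–1182, 2017.

[4] H. H. BAUSCHKE AND P. L. COMBETTES, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[5] A. BECK AND M. TEBOULLE, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2, 183–202, 2009.

[6] C. BYRNE, Y. CENSOR, A. GIBALI AND S. REICH, The split common null point problem, J. Nonlinear Convex Anal. 13, 759–775, 2012.

[7] Y. CENSOR AND T. ELFVING, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8, 221–239, 1994.

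[8] A. DANIILIDIS, O. LEY AND S. SABOURAU, Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions, J. Math. Pures Appl. 94, 183–199, 2010.

[9] M. DILSHAD, M. AKRAM AND I. AHMAD, Algorithms for split common null point problem without pre-existing estimation of operator norm, J. Math. Inequal. 14, 2020.

[10] T. A. DRISCOLL, K.-C. TOH AND L. N. TREFETHEN, From potential theory to matrix iterations in six steps, SIAM Rev. 40, 547–578, 1998.

[11] B. GRIMMER, Provably faster gradient descent via long steps, SIAM J. Optim. 34, 2588–2608, 2024.

[12] C. HE, W. GAO, B. JIANG, M. UDELL AND S. ZHANG, New results on the Polyak stepsize: Tight convergence analysis and universal function classes, arXiv:2512.06231.

[13] C. HE AND S. ZHANG, Heavy-ball method under randomized schedules, arXiv:2609.09743.

[14] G. LÓPEZ, V. MARTÍN-MÁRQUEZ, F. WANG AND H.-K. XU, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28, 085004, 2012.

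[15] A. S. NEMIROVSKY AND D. B. YUDIN, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[16] Y. NESTEROV, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[17] A. B. TAYLOR, J. M. HENDRICKX AND F. GLINEUR, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161, 307–345, 2017.

[18] F. WANG, A new iterative method for the split common fixed point problem in Hilbert spaces, Optimization 66, 407–415, 2017.

[19] D. YOUNG, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32, 243–255, 1953.

[20] Adaptive gradient descent breaks the silver rate, arXiv:2612.38130.

[21] On randomization in smooth convex optimization and beating the silver exponent, arXiv:2612.42935.

[22] Stepsize-based acceleration of gradient descent with unknown smoothness constants, arXiv:2612.49304.

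[23] A lower bound for stepsize-based acceleration of gradient descent, preprint, 2026, as cited in [13].

[24] Improved gradient descent lower bounds beyond Nesterov, preprint, 2026, as cited in [13].
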